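\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\tri}{\stackrel{\triangle}{=}}
\newcommand{\Cf}{C^{fb}}
\newcommand{\Cn}{C^{nfb}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pu}{p_{\mathrm{u}}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Sharp Bounds on the Feedback Gain of Positive Unit Memory Channels with and without State Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feedback does not increase the capacity of the Binary State Symmetric Channel when there is no transmission cost. We determine how badly this fails once the symmetry, the binary alphabet, or both are given up. The setting is finite unit memory channels with positive transition probabilities and no cost, with rates in nats. For binary output, the supremum of the feedback capacity over channels of capacity at most $c$ is asymptotic to $(e/2)\,c\ln(1/c)$ as $c\to0$. In particular, the ratio of the two capacities is unbounded, even for binary input. For $q\ge3$ outputs and arbitrary finite input alphabets, the supremum of their difference is exactly $\ln(q-1)$. For state symmetric channels on $q\ge3$ letters, the supremum of their ratio is exactly $q/(e\ln2)$.
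\end{abstract}

\section{Introduction}

The effect of feedback on capacity separates Discrete Memoryless Channels (DMCs) from channels with memory. For DMCs, Shannon \cite{shannon} proved that the capacity with feedback, $\Cf$, equals the capacity without feedback, $\Cn$. For additive Gaussian noise channels with memory the two can differ, but feedback at most doubles the capacity and adds at most half a bit \cite{ebert,coverpombra}.

A basic discrete model with memory is the Unit Memory Channel (UMC), also called the Previous Output is the STate (POST) channel. The law of its output depends on the present input and the previous output. Chen and Berger \cite{chenberger} gave a single letter expression for its feedback capacity. Kourtellaris and Charalambous \cite{kc} studied the Binary State Symmetric Channel (BSSC), a binary UMC whose crossover probability depends only on whether the input agrees with the previous output. They obtained closed form expressions for $\Cf$ and the optimal feedback input, and one of their conclusions is that
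\begin{equation}
\Cf=\Cn \qquad\text{for every BSSC without transmission cost.} \label{eq:bssc}
\end{equation}
This identity was first proved by Permuter, Asnani and Weissman \cite{paw}, for the equivalent POST$(a,b)$ channel. They also gave a POST channel for which $\Cf>\Cn$.

Later work found further UMCs with $\Cf=\Cn$. Thomas and Eckford \cite{bind} proved it for a binary output channel without the symmetry of the BSSC. Zhang, Chen and Wang \cite{zcw} proved it for POST channels sufficiently close to a surjective DMC. These results do not say how large the gain can be when it is present, and we know of no earlier sharp bound on it for UMCs.

The BSSC has two special features: it is binary, and it is state symmetric. We find what replaces \eqref{eq:bssc} when either or both are removed. All channels below have finite alphabets, positive transition probabilities and no transmission cost. The main results are as follows.
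\begin{enumerate}
\item \emph{Binary output, no symmetry.} The supremum of $\Cf$ subject to $\Cn\le c$ is $\frac e2c\,[\ln\frac1c+O(\ln\ln\frac1c)]$ as $c\to0$, and two input letters suffice (Theorem~\ref{th:binary}). Thus \eqref{eq:bssc} does not extend to binary UMCs even up to a constant factor.
\item \emph{$q\ge3$ outputs, no symmetry.} Feedback adds at most $\ln(q-1)$ nats. There are channels with $(q-1)^2$ inputs along which $\Cn\to0$ and $\Cf\to\ln(q-1)$ (Theorem~\ref{th:general}).
\item \emph{State symmetry on $q\ge3$ letters.} The supremum of $\Cf/\Cn$ is $q/(e\ln2)$. The supremum of $\Cf-\Cn$ is $\ln q-\ln\ln q-1+o(1)$ as $q\to\infty$ (Theorem~\ref{th:sym}).
\end{enumerate}

\section{Problem Formulation}

This section defines the channels, states the capacity formulae that we use, and identifies a class of UMCs for which $\Cn$ is single letter.

Logarithms are natural, $h$ is the binary entropy function, and $\one_x$ is the point mass at $x$. For a DMC $K$ with input distribution $p$, we write $pK$ for the output distribution and $I(p;K)$ for the mutual information. For a function $\varphi\ge0$, let $\Ent_p\varphi\tri\E_p[\varphi\ln(\varphi/\E_p\varphi)]$. We use the standard facts
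\begin{align}
&I(p;K)=\sum_z\Ent_pK(z|\cdot),\qquad 0\le\Ent_p\varphi\le\frac{\Var_p\varphi}{\E_p\varphi}, \label{eq:ent}\\
&I(p;K)=\sum_g\lambda_g\big[I(p_g;K)+D(p_gK\|pK)\big]\quad\text{for a mixture } p=\sum_g\lambda_gp_g, \label{eq:mix}\\
&D(P\|P')\ge\E_P\psi-\ln\E_{P'}e^{\psi}\quad\text{for every real function }\psi. \label{eq:dv}
\end{align}

\subsection{Unit Memory Channels with and without Feedback}

\begin{definition}(Positive UMC)\\
A UMC consists of finite alphabets $\mathcal A$, $\mathcal B$ and a kernel $W$. Given the inputs $A_1,\dots,A_i$ and the outputs $B_0,\dots,B_{i-1}$, the output $B_i$ has distribution $W(\cdot|A_i,B_{i-1})$. The UMC is \emph{positive} if $W(b|a,y)>0$ for all $b,a,y$. We put $q\tri|\mathcal B|$ and write $W_y$ for the DMC $W(\cdot|\cdot,y)$.
\end{definition}

\begin{definition}(Policy and its rate)\\
A policy for a positive UMC is a family $(p_y)_{y\in\mathcal B}$ of input distributions. Let $\pi$ be the stationary distribution of the stochastic matrix with rows $p_yW_y$. The rate of the policy is
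\begin{equation}
J\tri\sum_y\pi(y)\,I(p_y;W_y).
\end{equation}
The policy is \emph{constant} if $p_y$ does not depend on $y$.
\end{definition}

A positive UMC is an indecomposable finite state channel. Hence \cite[Theorems 4.6.2, 4.6.4 and 5.9.2]{gallager}
\begin{equation}
\Cn=\lim_{n\to\infty}\frac1n\max_{P_{A^n}}I(A^n;B^n|B_0), \label{eq:cn}
\end{equation}
where $B_0$ is independent of $A^n=(A_1,\dots,A_n)$ and may have any distribution. With noiseless output feedback of unit delay,
\begin{equation}
\Cf=\max_{(p_y)}J; \label{eq:cf}
\end{equation}
see \cite{chenberger,nost}, or \cite[(9)--(10)]{zcw}. The next lemma is a routine consequence of \eqref{eq:cn}.

\begin{lemma}(Independent inputs)\label{lem:iid}\\
Let $W$ be a positive UMC.\\
{\bf (a):} $\Cn$ is at least the rate of every constant policy.\\
{\bf (b):} If one distribution $\pi$ is stationary for all the matrices $W(\cdot|a,\cdot)$, $a\in\mathcal A$, then $\Cn=\max_p\sum_y\pi(y)I(p;W_y)$.
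\end{lemma}

\begin{proof}
Without feedback,
\begin{equation}
I(A^n;B^n|B_0)=\sum_{i=1}^n\big[H(B_i|B_0,\dots,B_{i-1})-H(B_i|A_i,B_{i-1})\big]\le\sum_{i=1}^nI(A_i;B_i|B_{i-1}). \label{eq:chain}
\end{equation}
Equality holds for independent inputs, because the output is then Markov. Taking independent inputs with a common distribution, and a stationary $B_0$, gives (a).

For (b), let $B_0\sim\pi$. Then $B_{i-1}\sim\pi$ conditionally on every input sequence, so $B_{i-1}$ is independent of $A_i$. Each term on the right of \eqref{eq:chain} is therefore at most the stated maximum. That maximum is achievable by (a).
\end{proof}

\subsection{State Symmetric Channels}

\begin{definition}(State symmetric channel)\\
A UMC with $\mathcal A=\mathcal B=\mathbb Z_q$ is \emph{state symmetric} if there are distributions $N_s$ on $\mathbb Z_q$, $s\in\mathbb Z_q$, such that
\begin{equation}
W(b|a,y)=N_{a-y}(b-a).
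\end{equation}
It is \emph{balanced} if $\sum_sN_s(x)=1$ for every $x\in\mathbb Z_q$.
\end{definition}

Such a channel adds to its input a noise whose distribution is selected by the state $s_i=a_i-b_{i-1}$. For $q=2$ it is the $BSSC(\alpha,\beta)$ of \cite{kc}, with $\alpha=N_0(0)$ and $\beta=N_1(0)$.

Every $W_y$ is a relabelling of the DMC $K(z|s)\tri N_s(z-s)$, through $s=a-y$ and $z=b-y$. Let $\pu$ be the uniform distribution. For a positive state symmetric channel,
\begin{equation}
\Cf=C(K)\tri\max_pI(p;K),\qquad \Cn\ge I(\pu;K),\ \text{ with equality if the channel is balanced.} \label{eq:sym}
\end{equation}
The formula for $\Cf$ follows from \eqref{eq:cf}, and the inequality from Lemma~\ref{lem:iid}(a). In a balanced channel $\sum_yW(b|a,y)=1$, so Lemma~\ref{lem:iid}(b) applies with $\pi=\pu$. The quantity maximized there is the average of $I(\cdot\,;K)$ over the translates of $p$, which is at most $I(\pu;K)$ by concavity.

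\section{Largest Feedback Capacity of UMCs with Binary Output}

In this section we keep the binary output of the BSSC and drop its symmetry. Define
\[
F(c)\tri\sup\{\Cf:\ W\text{ is a positive UMC with }q=2\text{ and }\Cn\le c\}.
\]

\begin{theorem}(Feedback gain with binary output)\label{th:binary}\\
As $c\to0$,
\begin{equation}
F(c)=\frac e2\,c\Big[\ln\frac1c+O\Big(\ln\ln\frac1c\Big)\Big].
\end{equation}
The same holds if the supremum is restricted to channels with binary input.
\end{theorem}

\begin{proof}
Put $\ell\tri\ln(1/c)$. All implied constants are absolute.

\emph{Step 1: estimates for the rate of a policy.}
Let $u_a\tri W(1|a,0)$ and $v_a\tri W(0|a,1)$, and let $u^*$, $v^*$ be their maxima over $a$. For a policy $(p_0,p_1)$ put $\bar u\tri\E_{p_0}u$ and $\bar v\tri\E_{p_1}v$. By \eqref{eq:ent},
\begin{equation}
J=\frac{\bar v\,I(p_0;W_0)+\bar u\,I(p_1;W_1)}{\bar u+\bar v}
\ \ge\ \frac{\bar u}{1+\bar u/\bar v}\Big[\frac{\Ent_{p_0}u}{\bar u}+\frac{\Ent_{p_1}v}{\bar v}\Big]. \label{eq:J}
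\end{equation}
Also $\Ent_{p_0}u\le\bar u\ln(u^*/\bar u)$, and $\Ent_{p_0}(1-u)\le\bar u(u^*-\bar u)/(1-\bar u)\le\bar uu^*$ by \eqref{eq:ent}. The same holds for $v$, so
\begin{equation}
I(p_0;W_0)\le\bar u\Big(\ln\frac{u^*}{\bar u}+u^*\Big),\qquad
I(p_1;W_1)\le\bar v\Big(\ln\frac{v^*}{\bar v}+v^*\Big). \label{eq:Iup}
\end{equation}
Finally, suppose that $p$ puts mass $t$ on a letter where $\varphi=\varphi_1>0$, and mass $1-t$ on a letter where $\varphi\le\xi t\varphi_1$, with $\xi\le1/2$. Then
\begin{equation}
\frac{\Ent_p\varphi}{\E_p\varphi}\ge(1-\xi)\ln\frac1t-h(\xi). \label{eq:two}
\end{equation}
Indeed, the left side is $D(\nu\|p)$ for $\nu=p\varphi/\E_p\varphi$, and $\nu$ gives the second letter mass at most $\xi$.

\emph{Step 2: the lower bound on $F$.}
Let $\mathcal A=\{0,1\}$ and
\begin{equation}
(u_1,v_1)=(\epsilon,\eta),\qquad (u_0,v_0)=(\epsilon^2,\epsilon\eta),\qquad
\eta=\frac1\ell,\qquad \epsilon=\frac{c}{2/e+2\eta}. \label{eq:example}
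\end{equation}
For small $c$ this channel is positive and $\epsilon\le\eta$. The distribution $(\eta,\epsilon)/(\eta+\epsilon)$ is stationary for both inputs, so $\Cn$ is the best rate of a constant policy by Lemma~\ref{lem:iid}(b). A constant policy has $\bar u=r\epsilon$ and $\bar v=r\eta$ with the same $r\in(0,1]$. By \eqref{eq:Iup},
\[
\Cn\le\frac{\epsilon\eta}{\epsilon+\eta}\max_{0<r\le1}\Big[2r\ln\frac1r+r(\epsilon+\eta)\Big]\le\epsilon\Big(\frac2e+2\eta\Big)=c .
\]
With feedback, take $p_0=\one_1$ and $p_1(1)=t\tri\epsilon\ell^2$. Then $\bar u=\epsilon$ and $\bar u/\bar v\le\epsilon/(t\eta)=1/\ell$. Estimate \eqref{eq:two} applies to $v$ with $\xi=\ell^{-2}$, and \eqref{eq:J} gives
\[
\Cf\ge\frac{\epsilon}{1+1/\ell}\Big[(1-\ell^{-2})\ln\frac1{\epsilon\ell^2}-h(\ell^{-2})\Big]=\frac e2\,c\,\big[\ell-2\ln\ell+O(1)\big].
\]

\emph{Step 3: two upper bounds on $\Cf$.}
Now let $W$ be any positive UMC with binary output. After relabelling the outputs we may assume $u^*\le v^*$. Choose letters $a,b,d$ with $u_a=u^*$, $v_b=\min v$ and $v_d=v^*$. Put
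\[
w\tri\max\{u^*,v_b\},\qquad L\tri\ln(v^*/w),\qquad\text{so that } 0\le L\le\ln(1/u^*).
\]
We claim that
\begin{equation}
\Cf\le u^*(L+2)\qquad\text{and}\qquad\Cf\le20e^L\,\Cn. \label{eq:twoup}
\end{equation}
Let $(p_0,p_1)$ be an optimal policy, with stationary distribution $\pi$, and write $I_y\tri I(p_y;W_y)$. By \eqref{eq:Iup},
\[
\pi(0)I_0\le\bar u\ln\frac{eu^*}{\bar u}\le u^*,\qquad
\pi(1)I_1\le\min\{u^*,\bar v\}\ln\frac{ev^*}{\bar v}.
\]
If $\bar v\ge w$, the last expression is at most $u^*(L+1)$. If $\bar v<w$, then $w=u^*$ because $\bar v\ge v_b$. The same bound then holds since $x\ln(ev^*/x)$ increases on $(0,v^*]$. This proves the first inequality in \eqref{eq:twoup}.

For the second, use the constant policy $p=(p_0+p_1+\one_a+\one_d)/4$. It has $\E_pu\in[u^*/4,u^*]$ and $\E_pv\in[v^*/4,v^*]$. Its stationary distribution therefore gives mass at least $1/5$ to $0$ and at least $u^*/(5v^*)$ to $1$. By \eqref{eq:mix}, $I(p;W_y)\ge I_y/4$. Hence
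\[
20\,\Cn\ge I_0+(u^*/v^*)I_1 .
\]
On the other hand $\pi(1)\le u^*/(u^*+v_b)\le u^*/w=e^Lu^*/v^*$, so $\Cf\le e^L[I_0+(u^*/v^*)I_1]$.

\emph{Step 4: a lower bound on $\Cn$.}
We show that there is an absolute constant $L_0$ such that
\begin{equation}
\Cn\ge u^*\Big[\frac2e-O\Big(\frac{\ln L}{L}\Big)\Big]\qquad\text{for } L\ge L_0. \label{eq:low}
\end{equation}
Put $\tau\tri e^{-L/4}$, so that $w=\tau^4v^*$. In each case we bound the rate of a constant policy on two letters by \eqref{eq:J} and \eqref{eq:two}.

Suppose first that $v_a\le\tau^2v^*$. Put mass $\tau$ on $d$ and $1-\tau$ on $a$. Then $\bar u\ge(1-\tau)u^*$ and $\bar u/\bar v\le w/(\tau v^*)=\tau^3$, and \eqref{eq:two} applies to $v$ with $\xi=\tau$. For large $L$,
\[
J\ge\frac{(1-\tau)u^*}{1+\tau^3}\Big[(1-\tau)\frac L4-h(\tau)\Big]\ge u^* .
\]
Suppose next that $v_a>\tau^2v^*$. Then both $u^*$ and $v_b$ are smaller than $\tau^2v_a$. Put mass $t\ge\tau$ on $a$ and $1-t$ on $b$. We have $\bar u/\bar v\le u^*/(tv_a)\le\tau$, and \eqref{eq:two} again applies to $v$ with $\xi=\tau$. If $u_b\ge5u^*/L$, take $t=\tau$. Since $\bar u\ge u_b$, for large $L$,
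\[
J\ge\frac{5u^*}{(1+\tau)L}\Big[(1-\tau)\frac L4-h(\tau)\Big]\ge u^* .
\]
If $u_b<5u^*/L$, take $t=1/e$. Then $\bar u\ge u^*/e$, and \eqref{eq:two} also applies to $u$, with $\xi=5e/L$. Therefore
\[
J\ge\frac{u^*}{e(1+\tau)}\Big[2-\frac{5e}L-h\Big(\frac{5e}L\Big)-\tau-h(\tau)\Big].
\]
By Lemma~\ref{lem:iid}(a), this proves \eqref{eq:low}.

\emph{Step 5: the upper bound on $F$.}
Enlarge $L_0$ so that the bracket in \eqref{eq:low} is at least $1/e$, and assume $\Cn\le c$. If $L<L_0$, the second inequality in \eqref{eq:twoup} gives $\Cf=O(c)$. If $u^*\le c$, the first gives $\Cf\le u^*(\ln(1/u^*)+2)\le c(\ell+2)$. In the remaining case $L_0\le L\le\ell$, and \eqref{eq:twoup} and \eqref{eq:low} give
\[
\Cf\le\frac e2\,c\Big[1+O\Big(\frac{\ln L}L\Big)\Big](L+2)\le\frac e2\,c\,[\ell+O(\ln\ell)]. \qedhere
\]
\end{proof}

\begin{remark}
In \eqref{eq:example}, input $0$ nearly freezes the output. An encoder with feedback waits for the rare output $1$, freezes it, and encodes about $\ell$ nats in the time of release. An encoder without feedback does not know when to freeze. For it, the transitions $0\to1$ and $1\to0$ act as two Poisson channels of peak rate $\epsilon$, each with the capacity $\epsilon/e$ known from \cite{kabanov,wyner}. This explains the constant $e/2$. A Poisson limit of a different binary UMC appears in \cite{bind}.
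\end{remark}

\section{Largest Feedback Gain of UMCs with Three or More Outputs}

By Theorem~\ref{th:binary}, a small $\Cn$ forces a small $\Cf$ when the output is binary. In this section we show that this fails with three outputs, and we replace the trivial bound $\ln q$ on the gain by the exact one.

\begin{theorem}(Feedback gain with $q\ge3$ outputs)\label{th:general}\\
Let $q\ge3$.\\
{\bf (a):} Every positive UMC with $q$ outputs satisfies $\Cf-\Cn\le\ln(q-1)$.\\
{\bf (b):} There is a sequence of positive UMCs with $q$ outputs and $(q-1)^2$ inputs along which $\Cn\to0$ and $\Cf\to\ln(q-1)$.
\end{theorem}

\begin{proof}
{\bf (a):} Write $R\tri\Cf$. We may assume $R>\ln(q-1)$, so that
\[
e^R=q-1+\theta\quad\text{with }0<\theta\le1.\qquad\text{Put }\sigma\tri\ln(1/\theta).
\]
We must show that $\Cn\ge\ln(1+\theta/(q-1))$.

\emph{Step 1: the optimal policy.}
Let $(p_y)$ be optimal, and put $Q_y\tri p_yW_y$ and $I_y\tri I(p_y;W_y)$. The matrix with rows $Q_y$ is irreducible, and $I_y-R$ has mean zero under its stationary distribution. Hence there is a function $f$ on $\mathcal B$ with
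\begin{equation}
I_y=R-f(y)+\E_{Q_y}f,\qquad y\in\mathcal B. \label{eq:poisson}
\end{equation}
Add a constant to $f$ so that $\mu(y)\tri e^{-f(y)-R}$ is a probability distribution. Define
\[
n_y\tri H(Q_y)-I_y\ge0,\qquad k_y\tri D(Q_y\|\mu)=R+\E_{Q_y}f-H(Q_y)\ge0 .
\]
Here $n_y$ is the conditional entropy of the output of $W_y$ given its input. By \eqref{eq:poisson}, $f(y)=n_y+k_y$. Moreover $\sum_y(1-e^{-f(y)})=1-\theta$, and $\prod(1-x_y)\ge1-\sum x_y$ for $x_y\in[0,1]$. Thus
\begin{equation}
f(y)=n_y+k_y\ge0,\qquad\sum_yf(y)\le\sigma. \label{eq:f}
\end{equation}

\emph{Step 2: guessing the previous output.}
Consider the constant policy $p=\frac1q\sum_gp_g$, with rows $Q'_y\tri pW_y$ and stationary distribution $\pi'$. Let $0\le s\le1$. Using \eqref{eq:mix} and $I_y\ge sI_y$, and then \eqref{eq:poisson} and \eqref{eq:dv} with $\psi=-sf$, we get
\[
q\,I(p;W_y)\ge sI_y+D(Q_y\|Q'_y)\ge sR-sf(y)-\ln\E_{Q'_y}e^{-sf}.
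\]
Average over $\pi'$. Jensen's inequality and stationarity give the first inequality below. Hoeffding's lemma \cite{hoeffding} gives the second, since $0\le f\le\sigma$:
\[
\sum_y\pi'(y)\ln\E_{Q'_y}e^{-sf}\le\ln\E_{\pi'}e^{-sf}\le-s\,\E_{\pi'}f+\frac{s^2\sigma^2}8 .
\]
By Lemma~\ref{lem:iid}(a),
\begin{equation}
q\,\Cn\ge sR-\frac{s^2\sigma^2}{8},\qquad0\le s\le1. \label{eq:key}
\end{equation}

\emph{Step 3: $q\ge4$.}
Here $R>1$, and $R\ge\ln(3+\theta)\ge\ln4-\sigma/4$ by the inequality of arithmetic and geometric means. Take $s=\sqrt\theta$ in \eqref{eq:key}. Since $e^{\sigma/2}\ge1+\sigma/2+\sigma^2/8$,
\[
q\,\Cn\ge\theta\Big(Re^{\sigma/2}-\frac{\sigma^2}8\Big)\ge\theta\Big(R+\frac\sigma2\Big)\ge\theta\ln4>\frac{4\theta}3\ge\frac{q\theta}{q-1}.
\]
Hence $\Cn>\theta/(q-1)\ge\ln(1+\theta/(q-1))$.

\emph{Step 4: $q=3$ and $\theta\le4/5$.}
If $\theta\le1/4$, take $s=4\theta$. Since $\theta\sigma^2\le4/e^2$,
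\[
3\Cn\ge4\theta(\ln2-2/e^2)>3\theta/2\ge3\ln(1+\theta/2).
\]
If $1/4\le\theta\le4/5$, take $s=1$. It suffices that $R-\sigma^2/8\ge3(R-\ln2)$, that is,
\[
2\ln(2+e^{-\sigma})+\sigma^2/8\le3\ln2=2.079\ldots
\]
The left side is convex in $\sigma$. It is below $1.87$ at $\theta=1/4$ and below $2.07$ at $\theta=4/5$, so the inequality holds on the whole interval.

\emph{Step 5: $q=3$ and $4/5\le\theta\le1$.}
In this range we use an input with memory, made of independent and identically distributed blocks of length two. In each block the encoder guesses the previous output and then simulates one use of the channel. With its own randomness it draws, in this order,
\[
G\sim\lambda,\qquad A_1\sim p_G,\qquad G'\sim W(\cdot|A_1,G),\qquad A_2\sim p_{G'},
\]
where $\lambda_g$ is proportional to $e^{n_g}$. The equality case of \eqref{eq:chain}, applied to blocks, gives
\[
2\Cn\ge\min_yI(A_1,A_2;B_1,B_2|B_0=y).
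\]
Fix $y$ and condition on $B_0=y$ throughout. The mutual information does not change if $(G,G')$ is adjoined to the inputs. By the chain rule it is therefore at least $I(A_1;B_1|G)+I(A_2;B_2|B_1,G')$. Given $B_1=G'=j$, the second use carries information $I_j$, and $I_j\ge R-f(j)$ by \eqref{eq:poisson} and \eqref{eq:f}. Hence
\begin{equation}
I(A_1,A_2;B_1,B_2)\ge\sum_g\lambda_gM_g,\qquad
M_g\tri I(A_1;B_1|G=g)+\sum_j\Prob(B_1=G'=j\,|\,G=g)\,(R-f(j)). \label{eq:M}
\end{equation}

For the correct guess $g=y$, the first term of $M_y$ is $I_y$. Jensen's inequality gives
\[
\Prob(B_1=G'|G=y)=\E[W(B_1|A_1,y)\,|\,G=y]\ge e^{-n_y}.
\]
Also $\sum_j\Prob(B_1=G'=j|G=y)f(j)\le\E_{Q_y}f$. By \eqref{eq:poisson},
\begin{equation}
M_y\ge R-f(y)+Re^{-n_y}. \label{eq:right}
\end{equation}

For a wrong guess $g\ne y$, condition also on $G=g$. Then $G'\sim Q_g$ and $G'$--$A_1$--$B_1$ is a Markov chain, so
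\[
I(A_1;B_1)+k_g\ge I(G';B_1)+D(Q_g\|\mu)=D(P_{G'B_1}\|\mu\times P_{B_1}).
\]
Apply \eqref{eq:dv} with $\psi(j,j)=f(j)-R$ and $\psi=0$ off the diagonal. Since $\mu(j)e^{f(j)-R}=e^{-2R}$, and $\mu(j)\ge\theta/(2+\theta)$ by \eqref{eq:f},
\begin{equation}
M_g+k_g\ge-\ln\Big(1-\sum_jP_{B_1}(j)\big(\mu(j)-e^{-2R}\big)\Big)\ge\frac\theta{2+\theta}-\frac1{(2+\theta)^2}>0.15. \label{eq:wrong}
\end{equation}

Put $T\tri2(R-\ln2)$, which is less than $1$. By \eqref{eq:M}, it remains to show that $\sum_ge^{n_g}(M_g-T)\ge0$. We have $R-T-f(y)\ge\ln\frac43-\ln\frac54>0$. So \eqref{eq:right} gives
\[
e^{n_y}(M_y-T)\ge2R-T-f(y)\ge2R-T-(e^{f(y)}-1).
\]
For $x\le1$ and $n,k\ge0$ we have $e^n(x+k)\le x+e^{n+k}-1$. With $x=T-0.15$, \eqref{eq:wrong} gives
\[
e^{n_g}(M_g-T)\ge0.15-T-(e^{f(g)}-1),\qquad g\ne y .
\]
By \eqref{eq:f}, $\sum_g(e^{f(g)}-1)\le e^{\sigma}-1=1/\theta-1$. Adding the three inequalities,
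\[
\sum_ge^{n_g}(M_g-T)\ge6\ln2+1.3-\Big[4\ln(2+\theta)+\frac1\theta\Big].
\]
The bracket is convex on $[4/5,1]$ and is below $5.4$ at both endpoints, while $6\ln2+1.3>5.45$. This completes the proof of (a).

{\bf (b):} Let $m\tri q-1\ge2$, $\mathcal B=\{0,1,\dots,m\}$ and $\mathcal A=\{1,\dots,m\}^2$. An input $(g,j)$ consists of a guess $g$ of the previous output and a data symbol $j$. Let $\nu$ be uniform on $\{1,\dots,m\}$. For $0<\delta\le1/4$ define the positive channel
\[
W(\cdot|(g,j),y)=\begin{cases}(1-\delta-\delta^3)\one_j+\delta\nu+\delta^3\one_0,&y=g,\\(1-\delta^2)\one_0+\delta^2\nu,&y\ne g.\end{cases}
\]
With feedback, after an output $y\ne0$ send $(y,j)$ with $j$ uniform. The output enters $0$ with probability $\delta^3$ and leaves it with probability $\delta^2$, so $\pi(0)=\delta/(1+\delta)$. As $\delta\to0$, $I(p_y;W_y)\to\ln m$ for $y\ne0$. Thus $\liminf\Cf\ge\ln m$.

Without feedback, let $B_0=0$, fix any input sequence $(g_i,j_i)$, and put $x_i\tri\Prob(B_i\ne0)$. Every row of $W$, conditioned on a nonzero output, dominates $\delta\nu$. Hence $\Prob(B_i=y)\ge\delta x_i/m$ for each $y\ne0$, and
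\[
x_{i+1}\le\Prob(B_i=g_{i+1})+\delta^2\le\Big(1-\frac{m-1}m\delta\Big)x_i+\delta^2\le\Big(1-\frac\delta2\Big)x_i+\delta^2 .
\]
By induction $x_i\le2\delta$ for all $i$. Averaging over input sequences, the same bound holds for every input distribution. Since $I(A^n;B^n|B_0)\le\sum_iH(B_i)$, \eqref{eq:cn} gives $\Cn\le h(2\delta)+2\delta\ln m\to0$. Part (a) now gives $\limsup\Cf\le\ln m$.
\end{proof}

\begin{remark}
At $q=2$ the inequality in Theorem~\ref{th:general}(a) would read $\Cf=\Cn$. By Theorem~\ref{th:binary}, this is the only alphabet size for which it is false.
\end{remark}

\section{Largest Feedback Gain of State Symmetric Channels}

In this section we keep the symmetry of the BSSC and enlarge its alphabet. By \eqref{eq:sym}, upper bounds on the gain follow from a comparison of $I(\pu;K)$ with $C(K)$, a problem on DMCs studied by Shulman and Feder \cite{sf}. We use the following result of Majani \cite{majani}; see also \cite{sf}. For every DMC with binary input,
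\begin{equation}
2\,I(\pu;K)\ge(e\ln2)\,C(K). \label{eq:majani}
\end{equation}
The next lemma is only a tool, and we claim no novelty for it. The point of this section is that inputs with memory cannot improve on its bounds in the worst case when $q\ge3$, whereas for $q=2$ they remove the whole loss.

\begin{lemma}(Uniform input on a DMC)\label{lem:unif}\\
A DMC $K$ with $q\ge2$ inputs and capacity $R$ satisfies $qI(\pu;K)\ge(e\ln2)R$ and $qI(\pu;K)\ge Re^R$.
\end{lemma}

\begin{proof}
Let $\varphi\ge0$ be a function on two points. Apply \eqref{eq:majani} to the binary channel that outputs $1$ with probability $\epsilon\varphi$, divide by $\epsilon$, and let $\epsilon\to0$. By \eqref{eq:ent},
\[
2\Ent_{(1/2,1/2)}\varphi\ge(e\ln2)\Ent_{(t,1-t)}\varphi,\qquad 0\le t\le1 .
\]
Now let $\varphi\ge0$ be a nonconstant function on $q$ points, and let $\varphi'$ be the pair of its extreme values. By convexity of $x\ln x$, $\Ent_p\varphi\le\Ent_{(t,1-t)}\varphi'$ for the $t$ that preserves the mean. Also
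\[
q\Ent_{\pu}\varphi=\min_{x>0}\sum_s\Big[\varphi(s)\ln\frac{\varphi(s)}x-\varphi(s)+x\Big]\ge2\Ent_{(1/2,1/2)}\varphi',
\]
because every summand is nonnegative. Hence $q\Ent_{\pu}\varphi\ge(e\ln2)\Ent_p\varphi$ for all $p$, and this is trivial for constant $\varphi$. Summing over the functions $K(z|\cdot)$ gives the first claim.

Let $p$ achieve capacity. If $p(s)>0$, then $R=D(K(\cdot|s)\|pK)$ \cite[Theorem 4.5.1]{gallager}, which is at most $\ln(1/p(s))$. So $p(s)\le e^{-R}$ for all $s$, and
\[
R\le\sum_sp(s)D(K(\cdot|s)\|\pu K)\le e^{-R}\,q\,I(\pu;K).\qedhere
\]
\end{proof}

\begin{theorem}(Feedback gain with state symmetry)\label{th:sym}\\
Take suprema over positive state symmetric channels on $\mathbb Z_q$ with $\Cf>0$.\\
{\bf (a):} For every $q\ge3$, $\ \sup\Cf/\Cn=q/(e\ln2)$.\\
{\bf (b):} As $q\to\infty$, $\ \sup(\Cf-\Cn)=\ln q-\ln\ln q-1+o(1)$.
\end{theorem}

\begin{proof}
{\bf (a):} The upper bound follows from \eqref{eq:sym} and Lemma~\ref{lem:unif}. For the lower bound, let $K_0$ put mass $\epsilon$ on $0$ and spread the rest evenly over the other letters. The residues $0,-1,1$ are distinct because $q\ge3$. Put $\Gamma\tri\one_0+\one_{-1}-2\cdot\one_1$ and
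\[
K(z|s)\tri K_0(z)+\epsilon(1-\epsilon)\big(\one_0(s)-\one_1(s)\big)\,\Gamma(z-s).
\]
The rows sum to one, and $\sum_sK(x+s|s)=1$ for all $x$. As a function of $s$,
\[
K(0|\cdot)=\epsilon\,(2-\epsilon,\ \epsilon,\ 1,\dots,1),
\]
and all other entries are $1/(q-1)+O(\epsilon)$. For small $\epsilon$, the noise distributions $N_s(x)=K(x+s|s)$ therefore define a positive balanced channel. By \eqref{eq:ent}, the outputs $z\ne0$ contribute $O(\epsilon^2)$ to $I(p;K)$. So $I(p;K)/\epsilon\to\Ent_p(2,0,1,\dots,1)$ as $\epsilon\to0$. This limit is $(2\ln2)/q$ for $p=\pu$, and $2/e$ for $p=(1/e,1-1/e,0,\dots,0)$. By \eqref{eq:sym}, $\liminf\Cf/\Cn\ge q/(e\ln2)$.

{\bf (b):} Write $\Cf=R=\ln q-\ln\ln q+r$. By \eqref{eq:sym} and Lemma~\ref{lem:unif},
\[
\Cf-\Cn\le R-\frac{Re^R}q=\ln q-\ln\ln q+r-\frac{R}{\ln q}\,e^r .
\]
If $r\le-1$, the upper bound follows. If $r>-1$, then $R/\ln q\ge\gamma_q\tri1-(1+\ln\ln q)/\ln q$. For large $q$ we have $r-\gamma_qe^r\le-1-\ln\gamma_q=-1+o(1)$.

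For the lower bound, let $m\tri\lfloor q/\ln q\rfloor$, with $q$ so large that $m\le q/2$. Put $N_s=\one_s$ for $0\le s<m$, and let every other $N_s$ be uniform on $\{m,\dots,q-1\}$. This channel is balanced. The DMC $K$ maps the inputs $s<m$ to the distinct outputs $2s$, so $C(K)\ge\ln m$. Also
\[
I(\pu;K)\le\ln q-\Big(1-\frac mq\Big)\ln(q-m)\le\frac mq(\ln q+1)\le1+\frac1{\ln q}.
\]
Mixing each $N_s$ with a small multiple of $\pu$ makes the channel positive and keeps it balanced. It changes $C(K)$ and $I(\pu;K)$ by arbitrarily little, so \eqref{eq:sym} completes the proof.
\end{proof}

\section{Conclusions}

The equality of the two capacities of the BSSC cannot be extended to all binary UMCs, nor to all state symmetric channels on any larger alphabet. For positive channels without transmission cost, we found the sharp substitutes: the law $(e/2)\,c\ln(1/c)$ for binary output and small capacity $c$, the factor $q/(e\ln2)$ for state symmetric channels on $q\ge3$ letters, and the additive bound $\ln(q-1)$ for all UMCs with $q\ge3$ outputs. We have not determined the second order term of $F(c)$, or the largest additive gain for binary output.

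\end{document}
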